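# Sorting a Partially Ordered Design: One Haar Basis is Nearly Minimax for All Order-invariant Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with $N$ regressors in a partially ordered space that has a least element, such as the unit cube. From comparisons between the regressors alone we construct, in polynomial time, an orthonormal Haar basis which extends the one given by empirical quantiles on the line. For Gaussian errors of known variance $\sigma^2$, thresholding in this one basis is nearly minimax in empirical $L_2$-risk for every design and, simultaneously, for every function class that is invariant under monotone reparametrisation. Its risk is at most $C\log^7N$ times the sum of $\sigma^2/N$ and the minimax risk of the given design and class, with $C$ absolute. The classes include all balls of bounded Arzelà variation or $p$-variation, so no monotonicity of the regression function is needed. For i.i.d. regressors with an arbitrary unknown law on $[0,1]^d$, a leave-one-out version has the same property for the integrated risk, with a factor $Cd^2\log^9(dN)$, when the range-to-noise ratio is bounded.

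**Key words:** Arzelà variation, design-specific minimax risk, partial order, stochastic design, Unbalanced Haar wavelets, wavelet thresholding.

## 1 Introduction

The appeal of wavelet thresholding, as established in [DJ94] and [DJKP], is that a single orthogonal transform is nearly optimal for many function classes at once. That theory concerns an equidistant design. For the model

$$Y_t=m(X_t)+Z_t,\qquad t=1,\dots,N,\tag{1}$$

with random real regressors, Delouille, Franke and von Sachs [DFvS] proposed to sort the data and to use the Haar wavelets of the empirical quantile partitioning. They treated Hölder functions of exponent $1/2<\beta<1$ and of bounded variation, with a design density bounded away from zero. A notable feature of their basis is that it uses nothing but the order of the regressors.

Later work has produced smoother design-adapted wavelets ([DSvS]), warped wavelets ([KP]), multivariate bases of piecewise polynomials ([Koh]) and Haar bases on a given tree ([GNC]). One can also arrange the data along a path, as is done for graphs in [PSST] and for set systems in [CW]. The guarantees in these works refer to regular or worst-case designs, or to a smoothness defined through the chosen basis or tree. In several dimensions, however, the difficulty of estimating a function with jumps depends strongly on the design. Designs in the same cube can give the univariate rate, or can make consistent estimation impossible.

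This article asks what should replace sorting when the regressors are only partially ordered. We want one basis, computed from comparisons, which competes with the best estimator for the design at hand, whatever order-based regularity the function has.

We show that such a basis exists whenever the space has a least element. Under Gaussian errors of known variance, thresholding in it is minimax in empirical $L_2$-risk, up to a factor $C\log^7N$ and a parametric term, over every class satisfying the invariance condition (A2) below. Neither a dimension nor a property of the design enters this factor. To the same precision we obtain a formula for the minimax risk, in which the design appears through a combinatorial number and the class through a modulus of variation. On the cube we prove a corresponding result for the integrated risk under every design distribution. There the factor also depends on the dimension and on the range-to-noise ratio.

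The closest statistical results concern particular classes. For monotone functions, [CGS], [HWCS] and [DZ] obtain minimax rates on lattices or for design densities bounded above and below. The paper [DZ] also has upper bounds on general graphs, for an estimator built on order intervals. These estimators rely on monotonicity. Other notions of multivariate variation are treated in [FGS] and [HGT], for regular designs. Here monotone functions are only one example, and the main point is that all classes share one basis.

Several tools are borrowed. The greedy removal of longest chains (see [FRS]) and Mirsky's height function [Mir] are applied to chains of cells. Our combinatorial number extends that of Greene and Kleitman [GK], and our modulus is a relative of Chanturia's [Ch]. The lower bound extends the antichain perturbations of [HWCS] and [DZ] by random isolation in the manner of [VV]. Prediction uses the leave-one-out symmetry familiar from [HLW]. The step that produces a basis is the following. We choose the partitions at different scales independently, so that they are not nested, and then join them into a binary tree by Hall's marriage theorem.

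Section 2 constructs the basis. Section 3 states the assumptions and the main theorems and outlines their proofs. Sections 4 and 5 contain the steps of the upper and lower bounds, and Section 6 gives examples and remarks. The proofs are collected in an appendix. Throughout, $N\ge3$, $L=\log_2(2N)$, and $c,C$ denote positive absolute constants.

## 2 Construction of Haar wavelets on a partially ordered design

Let $(\mathcal X,\preceq)$ be a partially ordered set, and write $x\prec y$ if $x\preceq y$ and $x\ne y$. The order relation and all functions on $\mathcal X$ are assumed measurable. "Increasing" is meant in the weak sense. A *design* is a finite indexed family of points, with ties allowed.

### 2.1 The Haar basis of a nested partitioning

Let $A$ be a finite non-empty set. Suppose that subsets $I_{jk}$, $0\le j\le J$, $0\le k<2^j$, are given such that $I_{00}=A$ and $|I_{Jk}|\le1$. Suppose also that for $j<J$ the set $I_{jk}$ is the disjoint union of $I'=I_{j+1,2k}$ and $I''=I_{j+1,2k+1}$. Whenever $I'$ and $I''$ are both non-empty, put

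$$\psi_{jk}=\Big(\frac{|I'|\,|I''|}{|I_{jk}|}\Big)^{1/2}\Big(\frac{1_{I'}}{|I'|}-\frac{1_{I''}}{|I''|}\Big).$$

Together with $\varphi=|A|^{-1/2}1_A$, these Unbalanced Haar wavelets ([GS]) form an orthonormal basis of $\ell_2(A)$. The transform takes $O(2^J)$ operations. Our task is to choose the sets $I_{jk}$.

### 2.2 Quantile cells of a given size

**Definition 2.1** *Let $W$ be a set of indices of a design. An $n$-string of length $l$ in $W$ is a sequence of cells $C_1,\dots,C_l\subset W$, of $n$ indices each, for which there are design points $z_1,\dots,z_l$ with*

$$X_t\preceq z_i\quad(t\in C_i,\ i\le l),\qquad z_i\prec X_t\quad(t\in C_{i+1},\ i<l).$$

The cells of a string are disjoint. Points in the same cell need not be comparable.

The *greedy procedure with cell size $n$* starts from all indices and removes a longest $n$-string as long as there is one. It then cuts the remainder into cells of $n$ indices, the last of which may be incomplete. Each remainder cell is counted as a further string of length one.

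Let $J=\lceil\log_2N\rceil$ and $n_j=2^{J-j}$. Add $2^J-N$ dummy indices, which have no responses. For each $0\le j<J$ we form a partition $\mathcal P_j$ of all $2^J$ indices into cells of size $n_j$, as follows.

1. As long as $n_j$ of the remaining genuine indices have the same regressor, remove them as one cell.
2. Apply the greedy procedure with cell size $n_j$ to the other genuine indices.
3. Fill the incomplete cell with dummies, and cut the remaining dummies into cells.

Let $\mathcal P_J$ consist of the singletons. All choices, here and below, are made by fixed rules which use only the indices and the comparisons.

### 2.3 From separate scales to one tree

**Lemma 2.2** *For $0\le j<J$ there is a two-to-one map $C\mapsto C^+$ from $\mathcal P_{j+1}$ onto $\mathcal P_j$ such that $C\cap C^+\ne\emptyset$. Given all comparisons, the partitions and these maps can be computed in $O(N^3\log N)$ operations.*

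Taking $C^+$ as the parent of $C$, we obtain a complete binary tree whose leaves are the indices. Let $I(C)$ be the set of leaves descending from $C$. It has the same size as $C$, but may be a quite different set.

For a non-empty $A\subset\{1,\dots,N\}$, the sets $I(C)\cap A$ form a nested partitioning as in Section 2.1. We call its Haar basis the *design-adapted basis on $A$*. Reading the leaves from left to right is our substitute for sorting. For $N=2^J$ distinct points on the line, the construction returns exactly the empirical quantile partitioning of [DFvS].

## 3 The estimator and the main results

### 3.1 Assumptions and main theorems

**(A1)** $\mathcal X$ has a least element $o$.

**(A2)** The class $\mathcal F$ is *order-invariant* in the following sense. Let $m\in\mathcal F$ and $x_0\preceq\dots\preceq x_l$, and let $\gamma:[0,l]\to\mathbb R$ be the linear interpolant of the values $\gamma(i)=m(x_i)$. Then $\gamma\circ h\in\mathcal F$ for every increasing $h:\mathcal X\to[0,l]$.

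**(A3)** Given the design, $\mathcal E\exp(\sum_tu_tZ_t)\le\exp(\sigma^2\sum_tu_t^2/2)$ for all $u\in\mathbb R^N$, where $\sigma>0$ is known.

**(A4)** The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design, where $\sigma>0$ is known.

Assumption (A2) says that the class restricts how a function rises and falls along chains, but not where this happens. It holds for the balls of bounded $p$-variation, $p\ge1$,

$$\mathcal V_p(V)=\Big\{m:\ \sum_i|m(x_i)-m(x_{i-1})|^p\le V^p\ \text{ whenever } x_0\preceq\dots\preceq x_l\Big\}.\tag{2}$$

On the cube, $p=1$ gives Arzelà's variation (see [CA]). More examples are in Section 6. Assumption (A3) is weaker than (A4) and allows heteroscedastic and correlated errors.

Let $\delta_\lambda$ denote soft or hard thresholding at $\lambda=\sigma\sqrt{8\log N}$. Using the design-adapted basis on $A$, set

$$\widehat m_A=\langle Y,\varphi\rangle\varphi+\sum_{j,k}\delta_\lambda(\langle Y,\psi_{jk}\rangle)\,\psi_{jk}.\tag{3}$$

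Our estimator is $\widehat m=\widehat m_{\{1,\dots,N\}}$, and its loss is $\|\widehat m-m\|_N^2=N^{-1}\sum_t(\widehat m(t)-m(X_t))^2$. The benchmark is

$$R(X,\mathcal F)=\inf_{\bar m}\ \sup_{m\in\mathcal F}\ \mathcal E\|\bar m-m\|_N^2,$$

where the design $X=(X_1,\dots,X_N)$ is held fixed and the estimator $\bar m$ may depend on $X$ and $\mathcal F$.

We describe a non-empty class by its *modulus*

$$\omega(r)=\sup\Big\{\min_{i\le r}|m(z_i)-m(y_i)|:\ m\in\mathcal F,\ \ y_1\preceq z_1\preceq y_2\preceq\dots\preceq y_r\preceq z_r\Big\}\in[0,\infty].$$

The design is described by the following numbers.

**Definition 3.1** *A set $W$ of indices is $(r,n)$-thin if there is a map $\ell:W\to\{1,\dots,r\}$ such that, for $s,t\in W$,*

*(T1) $X_s\preceq X_t$ implies $\ell(s)\le\ell(t)$;*

*(T2) $\ell(s)=\ell(t)$ implies $\#\{u\in W:X_s\preceq X_u\preceq X_t\}\le n$.*

*The level sets of $\ell$ are called layers. The largest size of an $(r,n)$-thin set is denoted by $\alpha(r,n)$.*

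Without ties, $\alpha(r,1)$ is the largest size of a union of $r$ antichains, the quantity studied in [GK]. Keeping only the largest layers of a thin set shows that

$$\alpha(r',n)/r'\le\alpha(r,n)/r\qquad(r\le r').\tag{4}$$

Finally, put

$$\rho(X,\mathcal F)=\sup_{r,n\ge1}\ \frac{\alpha(r,n)}N\,\min\Big\{\frac{\sigma^2}n,\ \omega(r)^2\Big\}.\tag{5}$$

**Theorem 3.2** *Assume (A1), and let $X$ be any design of $N$ points.*

*(i) Under (A3), for every class $\mathcal F$,*

$$\sup_{m\in\mathcal F}\mathcal E\|\widehat m-m\|_N^2\le CL^5\Big(\rho(X,\mathcal F)+\frac{\sigma^2}N\Big).$$

*(ii) Under (A2) and (A4), $R(X,\mathcal F)\ge cL^{-2}\rho(X,\mathcal F)$. Consequently*

$$\sup_{m\in\mathcal F}\mathcal E\|\widehat m-m\|_N^2\le CL^7\Big(R(X,\mathcal F)+\frac{\sigma^2}N\Big).$$

The estimator does not depend on $\mathcal F$. For a stochastic design the theorem holds conditionally on every realisation.

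Now let the $X_t$ be i.i.d. with law $\mu$, and define

$$R_N(\mu,\mathcal F)=\inf_{\bar m}\ \sup_{m\in\mathcal F}\ \mathcal E\|\bar m-m\|^2_{L_2(\mu)},$$

where $\bar m$ may depend on $\mu$ and $\mathcal F$.

To estimate $m$ at a new point $x$, we sort $x$ together with the sample. Let $N'$ be the largest power of two not exceeding $N+1$. Index the points $X_1,\dots,X_{N'-1},x$ by a uniform random permutation of $1,\dots,N'$, and build their tree. If $x$ is a left leaf, let $A$ be the set of right leaves, and vice versa. Define $\widetilde m(x)$ as the value of $\widehat m_A$ at the sibling of $x$, with $N'$ in place of $N$ in the threshold.

**Theorem 3.3** *Let $\mathcal X=[0,1]^d$ with the coordinatewise order, and let $\mu$ be any Borel probability measure on it. Assume (A2), (A4) and $\omega(1)<\infty$. Then*

$$\sup_{m\in\mathcal F}\mathcal E\|\widetilde m-m\|^2_{L_2(\mu)}\le C\Big(1+\frac{\omega(1)^2}{\sigma^2}\Big)\,d^2\log^9(dN)\,\Big(R_N(\mu,\mathcal F)+\frac{\sigma^2}N\Big).$$

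The estimator uses neither $\mu$ nor $\mathcal F$, and $\mu$ may be singular or have atoms. By (A1), the supremum of the ranges $\sup m-\inf m$ over $\mathcal F$ lies between $\omega(1)$ and $2\omega(1)$.

### 3.2 Plan of the proofs

Along one string, the modulus limits the number of cells on which $m$ can oscillate strongly. Many such cells can therefore occur only if the greedy procedure needs many strings. In that case the procedure exhibits a large thin set.

For the upper bound it remains to pass from the cells $C$ to the sets $I(C)$. We do not bound the oscillation of $m$ on $I(C)$. Instead we write $m$ as a telescoping sum along the tree, for which it is enough that each cell meets its parent.

For the lower bound we extract mutually incomparable blocks from each layer of a thin set. By (A2), the values of $m$ on these blocks can be varied independently within $\mathcal F$.

Theorem 3.3 needs one more step, since a large thin set in the sample might be an accident of sampling. We exclude this by applying the greedy procedure to a discretisation of $\mu$.

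## 4 The upper bound

### 4.1 Counting strings

For the output of the greedy procedure, remainder cells included, put

$$S(r)=\sum_{\text{strings}}\min\{\text{length},\,r\}.$$

**Lemma 4.1** *Apply the greedy procedure with cell size $n$ to a design of at most $M$ points in which no point occurs more than $n$ times. Then, for all $r\ge1$,*

$$S(r)\le1+\big(3+2\log_2^+(M/n)\big)\,\frac{\alpha(r,2n)}n .$$

One run of the procedure thus serves all $r$. This is why the basis need not depend on the class.

### 4.2 Oscillation and risk

Place the dummy indices at $o$. For $m\in\mathcal F$ define

$$\operatorname{osc}(C)=\max_{s,t\in C}|m(X_s)-m(X_t)|,\qquad T_j=\sum_{C\in\mathcal P_j}\min\{\sigma^2,\ n_j\operatorname{osc}(C)^2\}.$$

We abbreviate $\rho=\rho(X,\mathcal F)$.

**Proposition 4.2** *Under (A1), $T_j\le CL^2(\sigma^2+N\rho)$ for $0\le j<J$.*

**Proposition 4.3** *Assume (A1), and let $A\subset\{1,\dots,N\}$ be non-empty. The wavelet coefficients $\theta_{jk}$ of $(m(X_t))_{t\in A}$ in the design-adapted basis on $A$ satisfy*

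$$\sum_{j,k}\min\{\sigma^2,\theta_{jk}^2\}\le J\sum_{j=0}^{J-1}T_j .$$

An oracle inequality of the type introduced in [DJ94] then gives the next bound. Its case $A=\{1,\dots,N\}$ is Theorem 3.2(i).

**Proposition 4.4** *Under (A1) and (A3), for every non-empty $A$ and every $m\in\mathcal F$,*

$$\mathcal E\sum_{t\in A}(\widehat m_A(t)-m(X_t))^2\le CL^5(\sigma^2+N\rho).$$

## 5 The lower bound

### 5.1 From thin sets to independent parameters

**Lemma 5.1** *Let $W$ be $(r,n)$-thin, with $1\le|W|\le M$. There are disjoint non-empty blocks $B\subset W$ with the following properties. Each block lies in one layer and has at most $n$ elements. Points from different blocks of the same layer are incomparable. Moreover,*

$$\sum_B|B|\ge\frac{|W|}{36\log_2^2(2M)} .$$

We use the next result twice. First, $q$ is the identity on $Q=\mathcal X$. Second, $q$ is a measurable increasing map from $\mathcal X$ to a finite partially ordered set $Q$.

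**Proposition 5.2** *Assume (A2) and (A4). Take blocks as in Lemma 5.1 for a design $(x_t)$ in $Q$, and put*

$$H_B=\{x\in\mathcal X:\ x_s\preceq q(x)\preceq x_t\ \text{ for some }s,t\in B\}.$$

*Then, with $\infty\cdot0=0$,*

$$\frac18\sum_B\min\Big\{\frac{\sigma^2}N,\ \omega(r)^2\,\nu(H_B)\Big\}$$

*is a lower bound for $R(X,\mathcal F)$ if $\nu$ is the empirical measure of $X$, and for $R_N(\mu,\mathcal F)$ if $\nu=\mu$.*

### 5.2 From the sample to the design distribution

**Proposition 5.3** *In the setting of Theorem 3.3, let $X'$ be an i.i.d. sample of size $N'$ from $\mu$. Then*

$$\mathcal E\rho(X',\mathcal F)\le Cd^2\log^4(dN)\,R_N(\mu,\mathcal F)+CL\,\frac{\sigma^2}N .$$

## 6 Examples and concluding remarks

### 6.1 Order-invariant classes

Consider a class defined by a condition on the sequence of values along each chain. It satisfies (A2) if the condition survives deleting a term, repeating a term, and inserting an intermediate value between two neighbours. Besides (2), this covers bounded increasing functions, and bounded functions with at most $k$ monotone pieces on each chain. Intersections and unions of order-invariant classes are order-invariant.

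A different example is the model $m=g\circ h$. Here $h:\mathcal X\to[0,1]$ is an unknown increasing index, and $g$ belongs to any given set of continuous functions. To verify (A2), let $\tau(s)$, for $i\le s<i+1$, be the first time from $h(x_i)$ on at which $g$ takes the value $\gamma(s)$, and put $\tau(l)=h(x_l)$. By the intermediate value theorem $\tau$ is well defined and increasing, and $\gamma=g\circ\tau$.

By Theorem 3.2, order-invariant classes with comparable moduli are equally difficult on every design, up to logarithmic factors and the parametric term.

### 6.2 Rates for particular designs

On the cube, the class $\mathcal V_{1/\beta}(V)$ has modulus $\omega(r)=Vr^{-\beta}$. The upper bound is immediate. Equality is attained by a function of the first coordinate which switches $r$ times between two values. Chains have $\ell_1$-length at most $d$, so this class contains a Hölder ball of exponent $\beta$, as well as functions with jumps.

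If the design is an antichain, then $\alpha(r,n)=N$ and $\rho=\min\{\sigma^2,V^2\}$, which does not tend to zero. Lattices behave as follows.

**Proposition 6.1** *Let the design be $\{1/l,2/l,\dots,1\}^d$, so that $N=l^d$. Let $\sigma=1$ and $0<\beta\le1$. Then, with constants depending only on $d$ and $\beta$,*

$$\rho\big(X,\mathcal V_{1/\beta}(1)\big)\asymp N^{-\min\{2\beta/(2\beta+d),\ 1/d\}}.$$

Since $\alpha$ depends only on the order, the rate for $d=1$ holds for every chain of distinct points in a cube of any dimension. In particular, the rate of [DFvS] is recovered, up to logarithms, for all $0<\beta\le1$.

### 6.3 Concluding remarks

The powers of the logarithm are not claimed to be optimal. The basis has to be computed only once for a given design, after which each fit costs $O(N)$ operations. The estimator $\widetilde m$, however, requires a new tree for each point of prediction. Under (A3) alone only the upper bound is asserted. Classes defined by derivatives are generally not order-invariant, and no optimality is claimed for them.

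## 7 Appendix

**Proof of Lemma 2.2:**
Take two copies of each cell of $\mathcal P_j$, and join both to each cell of $\mathcal P_{j+1}$ that they meet. Any $k$ cells of $\mathcal P_{j+1}$ contain $kn_j/2$ indices. They therefore meet at least $k/2$ cells of $\mathcal P_j$ and have at least $k$ neighbours. Both sides of the graph have $2^{j+1}$ vertices, so Hall's theorem [Ha] gives a perfect matching. This is the required map. The graph has $O(N)$ edges, and augmenting paths find the matching in $O(N^2)$ operations.

To find a longest $n$-string in $W$, define $e(z)$, for a design point $z$, as the largest length $l$ of an $n$-string in $W$ with $z_l\preceq z$. Put $e(z)=0$ if there is none. Write

$$W(z)=\#\{t\in W:X_t\preceq z\},\qquad W(y,z)=\#\{t\in W:y\prec X_t\preceq z\}.$$

Then

$$e(z)=\max\Big\{1_{\{W(z)\ge n\}},\ \max_{y\prec z}\big(e(y)+1_{\{W(y,z)\ge n\}}\big)\Big\},\tag{6}$$

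where $y$ runs through the design points. Indeed, "$\ge$" follows by appending a cell to a string. For "$\le$", the first term covers length one, and $y=z_{l-1}$ covers length $l\ge2$.

Given the counts, (6) yields a longest string in $O(N^2)$ operations. Inserting or deleting one index updates the counts in $O(N^2)$ operations. Each level thus costs $O(N^3)$. □

### 7.1 Proofs of the results of Section 4

**Proof of Lemma 4.1:**
Suppose that at some stage the remaining set is $W$, and that its longest string has length $l\ge0$. We claim that $W$ is $(l+1,2n)$-thin, with $\ell(t)=1+e(X_t)$. The function $e$ is increasing, which gives (T1). If $y\preceq z$ and $e(y)=e(z)$, then $W(y,z)<n$ by (6). At most $n$ further indices are located at $y$. This gives (T2).

In particular, the final remainder has at most $\alpha(1,2n)$ indices. It contributes at most $1+\alpha(r,2n)/n$ to $S(r)$.

Group the other strings according to their length in $[b,2b)$, where $b=1,2,4,\dots$ There are at most $1+\log_2^+(M/n)$ groups. Just before the first string of a group is removed, the remaining set is $(2b,2n)$-thin and contains all cells of that group. So the group has at most $\alpha(2b,2n)/n$ cells, and at most $\alpha(2b,2n)/(bn)$ strings.

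If $2b\le r$, the group contributes at most $\alpha(r,2n)/n$ to $S(r)$. If $2b>r$, then by (4) it contributes at most

$$r\,\frac{\alpha(2b,2n)}{bn}\le\frac{2\alpha(r,2n)}n .$$

Summation over the groups proves the lemma. □

**Proof of Proposition 4.2:**
Put $n=n_j$. The cells of step 1 and the cells consisting of dummies have oscillation zero. Every cell has oscillation at most $2\omega(1)$, because $|m(x)-m(o)|\le\omega(1)$ for all $x$.

Consider a string $C_1,\dots,C_l$ as in Definition 2.1, and put $z_0=o$. By the triangle inequality, $C_i$ contains an index whose regressor $x_i$ satisfies

$$|m(x_i)-m(z_{i-1})|\ge\operatorname{osc}(C_i)/2 .$$

Since $z_0\preceq x_1\preceq z_1\preceq x_2\preceq\dots$, the $r$-th largest oscillation in the string is at most $2\omega(r)$. By the first paragraph, this also holds for the remainder cells, viewed as strings of length one.

At most $S(r)/r$ strings have length at least $r$. Hence

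$$T_j\le\sum_{r=1}^N\frac{S(r)}r\min\{\sigma^2,4n\,\omega(r)^2\}.$$

Lemma 4.1 applies to the design left after step 1, whose numbers $\alpha$ do not exceed those of $X$. By (5),

$$\frac{\alpha(r,2n)}n\min\{\sigma^2,4n\,\omega(r)^2\}\le4N\rho .$$

Therefore $T_j\le\sum_{r\le N}r^{-1}(\sigma^2+CLN\rho)$, which proves the assertion. □

**Proof of Proposition 4.3:**
For each cell $C$ other than the root, choose an index $p(C)\in C\cap C^+$. Choose $p(\text{root})$ arbitrarily. Set

$$a(C)=m(X_{p(C)})-m(X_{p(C^+)}).$$

Both indices belong to $C^+$, so $|a(C)|\le\operatorname{osc}(C^+)$. Since $p(\{t\})=t$, summing along the path from the root to the leaf $t$ gives

$$m(X_t)=m(X_{p(\text{root})})+\sum_{j=1}^J\sum_{C\in\mathcal P_j}a(C)\,1_{I(C)}(t).\tag{7}$$

Call $D\in\mathcal P_j$, $j<J$, *rough* if $n_j\operatorname{osc}(D)^2>\sigma^2$. Write (7), restricted to $A$, as $u+v$, where $u$ collects the constant and the terms for which $C^+$ is rough.

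The function $1_{I(C)\cap A}$ is orthogonal to all wavelets except those attached to strict ancestors of $C$. Thus $u$ has at most $J$ non-zero wavelet coefficients for each rough cell.

The sets $I(C)$ of one level are disjoint. So the Cauchy–Schwarz inequality over the $J$ levels gives

$$\|v\|^2_{\ell_2(A)}\le J\sum_{j=0}^{J-1}\ \sum_{D\in\mathcal P_j\text{ not rough}}n_j\operatorname{osc}(D)^2 .$$

Bound $\min\{\sigma^2,\theta_{jk}^2\}$ by $\sigma^2$ where $\langle u,\psi_{jk}\rangle\ne0$, and by $\langle v,\psi_{jk}\rangle^2$ elsewhere. Bessel's inequality completes the proof. □

**Proof of Proposition 4.4:**
The basis depends only on the design. By (A3), each noise coefficient $\xi$ satisfies $\mathcal E\xi^2\le\sigma^2$ and $P(|\xi|>u)\le2e^{-u^2/(2\sigma^2)}$.

We always have $|\delta_\lambda(\theta+\xi)-\theta|\le\lambda+|\xi|$. Also, $\delta_\lambda(\theta+\xi)=0$ if $|\theta|$ and $|\xi|$ are both at most $\lambda/2$. Hence

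$$(\delta_\lambda(\theta+\xi)-\theta)^2\le9\min\{\theta^2,\lambda^2/4\}+9\,\xi^21_{\{|\xi|>\lambda/2\}} .$$

Integration of the tail bound gives $\mathcal E\xi^21_{\{|\xi|>\lambda/2\}}\le4\sigma^2(1+\log N)/N$. There are fewer than $N$ wavelets. By Parseval's identity, the risk is therefore at most

$$CL\Big(\sigma^2+\sum_{j,k}\min\{\sigma^2,\theta_{jk}^2\}\Big).$$

Now apply Propositions 4.2 and 4.3, together with $J\le L$. □

### 7.2 Proofs of the results of Section 5

**Proof of Lemma 5.1:**
We treat each layer $U$ separately. For $t\in U$ let $D(t)=\{s\in U:X_s\preceq X_t\}$. For some $i\ge0$, at least $|U|/\log_2(2M)$ indices satisfy $2^i\le|D(t)|<2^{i+1}$.

Mark the elements of $U$ independently with probability $\pi=2^{-i-2}$. For each of the indices just selected, $\pi|D(t)|\in[1/4,1/2)$. The probability that $D(t)$ contains exactly one mark is therefore at least

$$\pi|D(t)|\,(1-\pi|D(t)|)\ge3/16>1/6 .$$

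So, for some marking, the set $U'$ of all $t$ for which $D(t)$ contains exactly one mark has size at least $|U|/(6\log_2(2M))$. Denote this mark by $y(t)$. If $s,t\in U'$ and $X_s\preceq X_t$, then $D(s)\subset D(t)$, and hence $y(s)=y(t)$.

Repeat the argument within $U'$, with the order reversed. This gives $U''\subset U'$ of size at least $|U|/(36\log_2^2(2M))$. It also gives indices $z(t)\in U'$ with $X_t\preceq X_{z(t)}$, which agree for comparable elements of $U''$.

Let the blocks be the level sets of $t\mapsto(y(t),z(t))$ on $U''$. Comparable elements lie in the same block. Each block lies between two points of $U$, so it has at most $n$ elements by (T2). □

**Proof of Proposition 5.2:**
Write $\ell(B)$ for the layer of $B$. If $H_B\cap H_{B'}\neq\emptyset$, then some point of $B$ lies below some point of $B'$, and conversely. Then $\ell(B)=\ell(B')$ by (T1), and hence $B=B'$. So the sets $H_B$ are disjoint.

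Let $b(x)$ be the largest $\ell(B)$ among the blocks having a point $x_s\preceq q(x)$, and let $b(x)=0$ if there is no such block. The function $b$ is increasing. By (T1) it equals $\ell(B)$ on $H_B$. For parameters $\eta_B\in[0,1]$ define

$$h_\eta(x)=\begin{cases}2\ell(B)-2+\eta_B,&x\in H_B,\\ \max\{2b(x)-1,\,0\},&x\notin\bigcup_BH_B.\end{cases}$$

We claim that $h_\eta$ is increasing. Let $x\preceq x'$. The inequality $h_\eta(x)\le h_\eta(x')$ is clear if $b(x)<b(x')$, or if $x'$ lies in no $H_B$. It remains to consider $x'\in H_B$ and $b(x)=\ell(B)$. Then

$$x_s\preceq q(x)\preceq q(x')\preceq x_t$$

for some $t\in B$ and some $s$ in a block of the same layer. This forces $s\in B$. So $x\in H_B$, and the two values of $h_\eta$ agree.

We may assume $\omega(r)>0$. Fix $0<a<\omega(r)$. Choose $m\in\mathcal F$ and $y_1\preceq z_1\preceq\dots\preceq y_r\preceq z_r$ with $|m(z_i)-m(y_i)|\ge a$ for all $i$. Let $\gamma$ be the linear interpolant on $[0,2r-1]$ with $\gamma(2i-2)=m(y_i)$ and $\gamma(2i-1)=m(z_i)$. By (A2), $\mathcal F$ contains all the functions

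$$\gamma\circ h_\eta=\gamma\circ h_0+\sum_B\eta_B\big(m(z_{\ell(B)})-m(y_{\ell(B)})\big)1_{H_B}.$$

We finish with Assouad's argument (see [Ts]), ignoring blocks with $\nu(H_B)=0$. Independently for each $B$, let the perturbation on $H_B$ have absolute size $0$ or $a_B$ with equal probabilities, where

$$a_B^2=\min\Big\{a^2,\ \frac{\sigma^2}{N\nu(H_B)}\Big\}.$$

In either model, changing one of these choices changes the law of the data by a Kullback–Leibler divergence $N\nu(H_B)a_B^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, the two densities satisfy $\int\min(p_0,p_1)\ge1/2$.

The losses of any estimate on $H_B$ under these two hypotheses add up to at least $a_B^2\nu(H_B)/2$. The Bayes risk on $H_B$ is therefore at least $a_B^2\nu(H_B)/8$. Sum over $B$ and let $a\uparrow\omega(r)$. □

**Proof of Proposition 5.3:**

*Step 1: discretisation.* Put $G=dN^3$. Divide each coordinate axis into bins, namely the single points that are marginal quantiles of order $i/G$, $0<i<G$, and the intervals that remain. Each interval has probability at most $1/G$. Recording the bins defines an increasing map $q$ into a grid $Q$ with $|Q|\le(2G)^d$. Write $\mu_x=\mu(q^{-1}(x))$ for $x\in Q$, and put $M=NN'|Q|$.

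The probability that two sample points differ in some coordinate but share the bin of that coordinate is at most $dN'^2/(2G)\le1/N$. The probability that some sample point is mapped to an $x$ with $\mu_x<1/M$ is at most $N'|Q|/M=1/N$. Outside these two events, $q$ preserves the order pattern of the sample, and $\lfloor M\mu_x\rfloor\ge1$ at every occupied $x$.

*Step 2: auxiliary designs.* Let $n\le N'$ be a power of two, and put $n^*=nM/N'$. Form the non-random design in $Q$ which has

$$w(x)=\min\{\lfloor M\mu_x\rfloor,\ n^*\}$$

copies of each $x$. It has at most $M$ points. Apply the greedy procedure with cell size $n^*$, and mark the quantities belonging to this design with a star. Lemma 4.1 gives

$$S^*(r)\le1+CL\,\alpha^*(r,2n^*)/n^*.\tag{8}$$

*Step 3: loads of the cells.* Let $k(x)$ be the number of sample points mapped to $x$. Let $w_D(x)$ be the number of copies of $x$ in a cell $D$ of the auxiliary design. Define

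$$\Lambda(D)=\sum_{x:\,w(x)>0}\frac{w_D(x)}{w(x)}\min\{k(x),n\}.$$

The points with $w(x)=n^*$ contribute at most $n$. The other points have $w(x)\ge M\mu_x/2$. Their contribution is thus bounded by a sum of $N'$ independent $[0,1]$-valued variables, with total mean at most $2N'n^*/M=2n$. The exponential moment of this sum is at most $e^{2n(e-1)}\le e^{4n}$. Consequently

$$P\big(\Lambda(D)>5n+3\log N\big)\le N^{-3}.$$

There are at most $4N$ cells for all values of $n$ together. So, with probability at least $1-C/N$, the conclusions of Step 1 hold and $\Lambda(D)\le8nL$ for all $n$ and $D$. We work on this event.

*Step 4: thin sets of the sample.* Let $W$ be an $(r,n)$-thin set of the sample. The points of $W$ mapped to the same $x$ lie in one layer, and there are at most $\min\{k(x),n\}$ of them. Spread their number evenly, as a mass, over the $w(x)$ copies of $x$. The total mass is $|W|$, and each cell receives at most $8nL$.

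Fix a string of the auxiliary design and a layer of $W$. Consider the first and the last cell of the string that receive mass from this layer. All cells between them lie between the images of two points of the layer. By (T2), they receive total mass at most $n$ from it. So the layer puts mass at most $17nL$ on the string.

A string of length $l$ therefore receives at most $17nL\min\{l,r\}$ in all. By (8), the sample satisfies

$$\alpha(r,n)\le17nL\,S^*(r)\le CnL+CL^2N'\,\frac{\alpha^*(r,2n^*)}M .\tag{9}$$

*Step 5: comparison with the minimax risk.* Apply Lemma 5.1 to a largest $(r,2n^*)$-thin set of the auxiliary design. Since $w(x)\le M\mu_x$, the blocks satisfy $\mu(H_B)\ge|B|/M$. They also satisfy $|B|/M\le2n/N'\le4n/N$. Proposition 5.2 yields

$$R_N(\mu,\mathcal F)\ge\frac c{\log_2^2(2M)}\,\frac{\alpha^*(r,2n^*)}M\min\Big\{\frac{\sigma^2}n,\ \omega(r)^2\Big\}.\tag{10}$$

In the definition of $\rho(X',\mathcal F)$ we may restrict $n$ to powers of two not exceeding $N'$, at the cost of a factor two. Moreover, $\log_2(2M)\le Cd\log(dN)$. Thus (9) and (10) give the asserted bound for $\rho(X',\mathcal F)$ on our event. On its complement we use $\rho(X',\mathcal F)\le\sigma^2$. □

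### 7.3 Proofs of the main theorems and of Proposition 6.1

**Proof of Theorem 3.2:**
Part (i) is contained in Proposition 4.4. For (ii), apply Lemma 5.1 with $M=N$ to a largest $(r,n)$-thin set. Then apply Proposition 5.2 with the empirical measure $\nu$. Since $\nu(H_B)\ge|B|/N$ and $|B|\le n$,

$$R(X,\mathcal F)\ge\frac18\sum_B\frac{|B|}N\min\Big\{\frac{\sigma^2}n,\omega(r)^2\Big\}\ge\frac{\alpha(r,n)}{288L^2N}\min\Big\{\frac{\sigma^2}n,\omega(r)^2\Big\}.$$

Take the supremum over $r$ and $n$, and combine the result with (i). □

**Proof of Theorem 3.3:**
The integrated risk is the mean squared error at an independent point with law $\mu$. Because of the random indexing, the experiment can be generated as follows. Draw $N'$ independent pairs $(X'_t,Y'_t)$, build the tree of $X'$, and hide the response at an independent uniform index.

Let $A_1$ and $A_2$ be the sets of left and right leaves, and write $N'=2^J$. A leaf meets its parent, so the pairs of siblings are exactly the cells of $\mathcal P_{J-1}$. Averaging over the hidden index gives

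$$\mathcal E\|\widetilde m-m\|^2_{L_2(\mu)}\le\frac2{N'}\,\mathcal E\Big[\sum_{i=1}^2\sum_{t\in A_i}(\widehat m_{A_i}(t)-m(X'_t))^2+\sum_{D\in\mathcal P_{J-1}}2\operatorname{osc}(D)^2\Big].$$

Since $\operatorname{osc}(D)\le2\omega(1)$, the last sum is at most $(1+8\omega(1)^2/\sigma^2)\,T_{J-1}$. Propositions 4.2 and 4.4, applied conditionally on $X'$, bound the right-hand side by

$$C\Big(1+\frac{\omega(1)^2}{\sigma^2}\Big)L^5\Big(\mathcal E\rho(X',\mathcal F)+\frac{\sigma^2}N\Big).$$

Proposition 5.3 completes the proof. □

**Proof of Proposition 6.1:**
It suffices to consider $n\le N$ in (5). Cut the lattice into boxes with $s=\lfloor n^{1/d}\rfloor$ points per side, allowing smaller boxes at the upper boundary. There are $g=\lceil l/s\rceil\asymp(N/n)^{1/d}$ boxes along each axis.

Label each point by the sum of the coordinates of its box. Comparable points with the same label lie in the same box. So the whole lattice is $(dg,n)$-thin, and (4) gives $\alpha(r,n)\ge N\min\{1,r/(dg)\}$.

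Conversely, the boxes form at most $dg^{d-1}$ diagonals in the direction $(1,\dots,1)$. A layer of a thin set has at most $3n$ points on each diagonal. Indeed, it has at most $2n$ points in the first and last boxes that it meets, and at most $n$ between them by (T2). Hence

$$\alpha(r,n)/N\asymp\min\{1,\ r(n/N)^{1/d}\}.$$

Put $u=\min\{1/n,r^{-2\beta}\}\le1$. Then $n\le1/u$ and $r\le u^{-1/(2\beta)}$. So the corresponding term of (5) is at most a constant times

$$\min\{u,\ u^{\kappa}N^{-1/d}\},\qquad\kappa=1-\frac1{2\beta}-\frac1d .$$

This is at most $N^{-1/d}$ if $\kappa\ge0$, and at most $N^{-2\beta/(2\beta+d)}$ if $\kappa<0$. The first order is attained by $r=n=1$. The second is attained by $r=\lceil N^{1/(2\beta+d)}\rceil$ and $n=\lceil N^{2\beta/(2\beta+d)}\rceil$. □
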